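# What Relaxation Does to a Gaussian Process: Rescaling, Overconfidence, and Threshold Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed Gaussian process (reGP) interpolation replaces observations outside a range of interest by inequality constraints. This article determines, to first order, how this affects predictions inside the range of interest. We consider a fixed Matérn correlation, of any regularity and in any dimension, with an estimated variance. For every sequence of distinct points, the change in the predictive mean away from the relaxed observations obeys a square-summable bound. The relaxed predictor itself is the Newton series of the ordinary one with the relaxed terms deleted, up to a contribution from the boundary of the relaxation range. Relaxation thus acts through the variance estimate. On sample paths of the model, it multiplies this estimate by the fraction of observations that are not relaxed, for every sequential design that does not accumulate at the threshold. With a threshold at the first quartile, nominal 95% intervals have limiting coverage 67%. Changing one denominator restores calibration. Finally, on quasi-uniform designs, selecting the threshold by cross-validation is asymptotically the same as tuning the variance of an ordinary Gaussian process.

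**Keywords:** Gaussian processes; Goal-oriented modeling; Calibration; Newton basis; Triangular truncation

## 1. Introduction

### 1.1 Context and Motivation

A stationary Gaussian process (GP) can be a poor model for a function that varies gently near its minimum and steeply elsewhere. Petit, Bect and Vazquez (2025), hereafter PBV, proposed to retain, from each observation above a threshold, only the fact that it exceeds the threshold. Their method, reGP, chooses replacement values together with the GP parameters by maximum likelihood, and then treats these values as data. It brings large gains on many Bayesian optimization problems.

Relaxation modifies both the predictive mean and the estimated variance. The error bounds of PBV involve the norm of the relaxed predictor, which can be far smaller than that of the function, and this suggests a more accurate mean. But a smaller upper bound need not mean a smaller error, and the same norm also sets the width of the prediction intervals.

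We therefore ask: *inside the range of interest, how does the reGP predictive distribution differ from the ordinary one, and is it calibrated?*

### 1.2 Related Works

#### 1.2.1 Relaxation, Constraints and Missing Data

The closest results are in Appendix B.3 of PBV, whose setting we adopt. It shows that relaxation lowers the variance estimate, characterizes when the relaxed norms stay bounded, and gives upper bounds for quasi-uniform designs. Lower bounds are left open. Pion and Vazquez (2026) keep the ordinary GP mean, recalibrate the residual distribution below a threshold, and compare the result with reGP numerically.

Bachoc et al. (2019) show that global inequality constraints have no asymptotic effect on estimation or prediction when all values are observed exactly. For independent data, Little and Rubin (1983) point out that maximizing a likelihood over missing values biases the variance estimate. We find the same bias for strongly dependent data, where the relaxed points are selected by their values and the constraints may be active.

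#### 1.2.2 Variance Estimation under Misspecification

Karvonen et al. (2020) give rates for the ordinary variance estimate on deterministic functions. Naslidnyk et al. (2023) relate it to quadratic variation for the Brownian motion kernel. Anderes and Stein (2011) estimate a spatially varying variance by weighting the successive terms of the likelihood.

#### 1.2.3 The Screening Effect

Distant observations often have little influence on kriging. Stein (2002, 2011) establishes this for lattices and some other configurations. Schäfer et al. (2021) obtain exponential bounds for Green's functions of elliptic operators and homogeneously distributed points. PBV appeal to screening when interpreting their bounds, and note the lack of a result for arbitrary designs. We prove the version that we need.

### 1.3 Contributions and Outline

The main contribution is a first-order description of reGP that requires no density, separation or ordering of the design points. It rests on the observation that multiplication by a smooth function is triangular in the Newton basis and self-adjoint up to a Schatten-class operator. By a classical theorem of Matsaev, it is then almost diagonal, whatever the design.

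Two further contributions follow. We identify the variance estimate and the coverage of reGP for sequentially sampled, possibly nonstationary, processes. We also identify the threshold that cross-validation selects.

Section 2 fixes notations. Section 3 contains the deterministic results, Section 4 treats calibration, and Section 5 treats threshold selection. Section 6 concludes, and the proofs are in Appendix A.

## 2. Background and Notations

### 2.1 Gaussian Process Interpolation

Let $\mathbb X\subset\mathbb R^d$ be compact and $f:\mathbb X\to\mathbb R$. A *design* is a sequence $(x_n)_{n\ge1}$ of distinct points of $\mathbb X$, and $z_n=f(x_n)$. The model has mean zero and covariance $\tau^2r(x-y)$, where $r$ is a Matérn correlation with fixed regularity $\nu>0$ and fixed ranges $\rho_1,\dots,\rho_d$.

The reproducing kernel Hilbert space $\mathcal H$ of $r$ on $\mathbb R^d$ is the Sobolev space $W_2^\beta(\mathbb R^d)$, $\beta=\nu+d/2$, with norm
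$$\|g\|^2=\int w(\omega)\,|\hat g(\omega)|^2\,d\omega,\qquad w(\omega)\propto\Big(2\nu+\sum_j\rho_j^2\omega_j^2\Big)^{\beta}.$$

Write $r_x=r(\cdot-x)$, and let $\Pi_n$ be the orthogonal projection onto $V_n=\operatorname{span}(r_{x_1},\dots,r_{x_n})$. The space $V_n^\perp$ consists of the functions vanishing at $x_1,\dots,x_n$. The ordinary predictor $s_n$ is the element of $V_n$ that interpolates the data, and the power function is $\sigma_n(x)=\|r_x-\Pi_nr_x\|$.

Gram–Schmidt orthonormalization of $(r_{x_n})$ gives the *Newton basis* $(e_n)$ (Müller and Schaback, 2009). It satisfies
$$\langle g,e_{n+1}\rangle=\frac{(g-\Pi_ng)(x_{n+1})}{\sigma_n(x_{n+1})},\qquad g\in\mathcal H.\tag{1}$$
The coefficients of $s_n$ are therefore the standardized one-step prediction errors:
$$s_n=\sum_{i\le n}c_ie_i,\qquad c_i=\frac{z_i-s_{i-1}(x_i)}{\sigma_{i-1}(x_i)}.$$

### 2.2 Relaxed Gaussian Process Interpolation

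A *relaxation range* $R$ is a finite union of disjoint closed intervals $R_j$. Call $g\in\mathcal H$ *feasible* if, for all $i\le n$, we have $g(x_i)=z_i$ when $z_i\notin R$, and $g(x_i)\in R_j$ when $z_i\in R_j$. The relaxed predictor $s_{R,n}$ is the feasible function of least norm. It lies in $V_n$ and satisfies $\|s_{R,n}\|\le\|s_n\|$.

Joint maximum likelihood gives the predictive distribution
$$\mathcal N\big(s_{R,n}(x),\ \hat\tau_{n,R}^2\,\sigma_n^2(x)\big),\qquad \hat\tau_{n,R}^2=\|s_{R,n}\|^2/n.\tag{2}$$
When $R=[t,+\infty)$ we write $t$ in place of $R$. The value $t=+\infty$ gives the ordinary GP. Unless otherwise indicated, sums and counts over $i$ are restricted to $i\le n$, and $L^2$ stands for $L^2(\mathbb R^d)$.

## 3. Relaxed Interpolation on Arbitrary Designs

### 3.1 The Predictive Mean

**Definition 1.** Step $n$ is *$\delta$-interior* for $R$ if $|x_i-x_{n+1}|\ge\delta$ for every $i\le n$ such that $z_i\in R$.

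If $f$ is continuous, the steps at which $z_{n+1}$ is at least a given distance from $R$ are all $\delta$-interior for some $\delta>0$.

**Proposition 2.** *Let $\delta>0$. There is a constant $C_\delta$, depending only on $\delta$, $r$ and $\mathbb X$, with the following property. Every design admits a sequence $(a_n)$ with $\sum_n a_n^2\le C_\delta$ such that*
$$|s_{R,n}(x_{n+1})-s_n(x_{n+1})|\le a_n\,\sigma_n(x_{n+1})\,\|s_{R,n}-s_n\|_{L^2}$$
*for every function $f$, every $R$, and every $\delta$-interior step $n$.*

The right-hand side involves only an $L^2$ norm. The bound thus remains useful when $\|s_n\|$ is much larger than $\|s_{R,n}\|$, which is the situation reGP was designed for.

**Corollary 3.** *Fix $R$. Suppose that $\sup_n\|s_n\|_{L^2}<\infty$ and $s_{R,n_0}\ne0$ for some $n_0$. Let $\mathrm{KL}_n$ be the Kullback–Leibler divergence, at $x=x_{n+1}$, between (2) and the rescaled ordinary prediction $\mathcal N(s_n(x),\hat\tau_{n,R}^2\sigma_n^2(x))$. Then the sum of $\mathrm{KL}_n$ over the $\delta$-interior steps $n_0\le n\le N$ is $o(N)$.*

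**Remark 4.** The proof also gives a screening inequality. Let $\sigma_{n,\delta}$ be the power function based on those of $x_1,\dots,x_n$ at distance less than $\delta$ from $x_{n+1}$. Then, with a constant independent of the design,
$$\sum_{n\ge1}\bigg(\frac{\sigma_{n,\delta}^2(x_{n+1})}{\sigma_n^2(x_{n+1})}-1\bigg)\le C'_\delta .$$

### 3.2 Relaxation Deletes Terms of the Newton Series

The relaxed predictor solves a quadratic program whose active constraints are not known in advance. To first order, it nevertheless has a closed form. Define
$$b_n(R,\delta)=\sum_{\operatorname{dist}(z_i,\partial R)\le\delta}c_i^2 .$$

**Proposition 5.** *Let $f$ be continuous, and consider any design such that $\|s_n\|\to\infty$. For every $\delta>0$, uniformly in $R$,*
$$\Big|\,\|s_{R,n}\|^2-\sum_{z_i\notin R}c_i^2\,\Big|\le b_n(R,\delta)+o(\|s_n\|^2),\tag{3}$$
$$\Big\|\,s_{R,n}-\sum_{z_i\notin R}c_ie_i\,\Big\|^2\le4\,b_n(R,\delta)+o(\|s_n\|^2).\tag{4}$$

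For a dense design, the hypothesis $\|s_n\|\to\infty$ says that $f$ is not the restriction of an element of $\mathcal H$. By (3), the quadratic term of the likelihood loses the contributions of the relaxed observations. The log-determinant still counts all $n$ of them, which produces the denominator in (2).

**Remark 6.** The term $b_n$ cannot be dropped. Take $\mathbb X=[0,1]$, $r(x)=e^{-|x|}$ and $R=[0,+\infty)$, with
$$(x_{2j-1},z_{2j-1})=(2^{-j},-1/j),\qquad(x_{2j},z_{2j})=(2^{-j}+\eta_j,0).$$
These data come from a continuous function. If $\eta_j$ decreases fast enough, then $\|s_{2j}\|^2\sim c_{2j}^2\sim1/(2j^2\eta_j)$, so the sum in (3) is $o(\|s_{2j}\|^2)$. However, a feasible function increases by at least $1/j$ between $x_{2j-1}$ and $x_{2j}$, and $\|r_{x_{2j}}-r_{x_{2j-1}}\|^2\le2\eta_j$. Hence $\|s_{R,2j}\|\sim\|s_{2j}\|$.

## 4. Calibration of reGP

### 4.1 The Variance Estimate

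We now consider random functions that may be nonstationary.

**Assumption 7.** We have $f(x)=\Psi(x,\xi(x))$, where $\xi$ is a continuous centered GP on $\mathbb R^d$ with covariance $r$, and $\Psi\in C^\infty(\mathbb R^d\times\mathbb R)$ satisfies $\partial_2\Psi>0$. Each $x_{n+1}$ is a measurable function of $z_1,\dots,z_n$ and of a random element independent of $\xi$.

This covers warped processes $\psi(\xi)$ and variance-modulated processes. It allows any sequential algorithm that does not repeat a point, including the EGO-R algorithm of PBV. The *local scale* of $f$ is the positive continuous function
$$\gamma(x)=\partial_2\Psi(x,\xi(x)).$$

**Proposition 8.** *Under Assumption 7, almost surely, for every $\delta>0$ and uniformly in $R$,*
$$\Big|\,\hat\tau_{n,R}^2-\frac1n\sum_{z_i\notin R}\gamma(x_i)^2\Big|\le\frac1n\sum_{\operatorname{dist}(z_i,\partial R)\le\delta}\gamma(x_i)^2+o(1).$$

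With $R=\emptyset$, the ordinary estimate is the design average of $\gamma^2$, and steep regions inflate it. Relaxation replaces the local variances of the relaxed points by zero in this average.

In particular, let $f=\tau\xi$. For every sequential design, the Lévy distance between $t\mapsto\hat\tau_{n,t}^2/\tau^2$ and the empirical distribution function of $z_1,\dots,z_n$ tends to zero almost surely.

### 4.2 Coverage and a Corrected Estimate

Let $(t_n)$ be thresholds, possibly data-dependent. Define the fraction of observations that are not relaxed, and the standardized error of reGP at the next point:
$$p_n=\frac{\#\{i:z_i<t_n\}}n,\qquad \zeta_{n+1}=\frac{z_{n+1}-s_{t_n,n}(x_{n+1})}{\hat\tau_{n,t_n}\,\sigma_n(x_{n+1})}.$$

**Proposition 9.** *Under Assumption 7, the following holds almost surely. Suppose that $t_n\to t\in\mathbb R$, that $\liminf p_n>0$, that $\gamma$ equals a constant $\tau$ on $\{f<t\}$, and that*
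$$\lim_{\delta\to0}\ \limsup_n\ \frac1n\#\{i:|z_i-t|\le\delta\}=0.\tag{5}$$
*Then $\hat\tau_{n,t_n}^2=\tau^2p_n+o(1)$. Moreover, over the indices $i\le n$ with $z_i<t$,*

- *the empirical distribution of $\sqrt{p_{i-1}}\,\zeta_i$ converges weakly to $\mathcal N(0,1)$;*
- *if $p_n\to p$, the empirical distribution of $\zeta_i$ converges weakly to $\mathcal N(0,1/p)$.*

The condition on $\gamma$ says that the stationary model is right below the threshold. Even then, reGP is overconfident whenever $p<1$. The first statement gives the remedy. The estimate
$$\tilde\tau_{n,t}^2=\frac{\|s_{t,n}\|^2}{\#\{i:z_i<t\}}\tag{6}$$
is consistent and yields asymptotically calibrated predictions below the threshold, however steep $\Psi$ is above it.

For example, let $f=\tau\xi$, let the design be i.i.d. uniform on a box, and let $t_n$ be the empirical first quartile. This is the quantile level of the lowest candidate threshold in the benchmark of PBV. Given $f$, the law of $z_1$ is supported on an interval and has no atoms (Lemma 17), so the hypotheses hold with $p=1/4$. The nominal 95% intervals of reGP then have limiting coverage $2\Phi(0.98)-1\approx0.67$ below the threshold. With (6), the limit is $0.95$.

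## 5. Choice of the Relaxation Threshold

### 5.1 Asymptotics of the LOO-tCRPS Criterion

PBV select the threshold by leave-one-out (LOO) cross-validation, with the truncated continuous ranked probability score (tCRPS) on a range of interest $(-\infty,t^{(0)})$. We study the fast version that they implement.

Let $F_i$ be the distribution function of the GP prediction at $x_i$, with variance parameter $\lambda^2$, given the relaxed values $s_{t,n}(x_j)$, $j\ne i$. Its variance is $\lambda^2\sigma_{n,i}^2$, where $\sigma_{n,i}$ is the LOO power function at $x_i$. Set
$$J_n(t,\lambda)=\frac1n\sum_i\int_{-\infty}^{t^{(0)}}\big(F_i(u)-\mathbf 1_{z_i\le u}\big)^2du .$$
The LOO-tCRPS criterion is $J_n(t,\hat\tau_{n,t})$, for $t\ge t^{(0)}$. The score of an ordinary GP with variance $\lambda^2$ is $J_n(+\infty,\lambda)$.

**Assumption 10.** The domain $\mathbb X$ is the closure of a bounded connected Lipschitz open set. The design is deterministic, and its fill and separation distances are both of order $n^{-1/d}$.

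Define
$$\bar J_n(\lambda)=\frac1n\sum_{z_i<t^{(0)}}\sigma_{n,i}\,\kappa(\lambda,\gamma(x_i)),\qquad\kappa(\lambda,\gamma)=\frac{\sqrt{2\lambda^2+2\gamma^2}-\lambda}{\sqrt\pi}.$$
This quantity does not depend on $t$. It has exact order $n^{-\nu/d}$ when $t^{(0)}>\min f$.

**Proposition 11.** *Under Assumptions 7 and 10, almost surely, for all $t^{(0)}<t^{(1)}$ and uniformly for $\lambda\ge0$ in bounded sets,*
$$J_n(t,\lambda)=\bar J_n(\lambda)+o(n^{-\nu/d})\quad\text{uniformly in }t\in[t^{(1)},+\infty],$$
$$J_n(t,\lambda)\ge\bar J_n(\lambda)-o(n^{-\nu/d})\quad\text{uniformly in }t\in[t^{(0)},+\infty].$$

To first order, no relaxation scores better than the ordinary GP with the same variance parameter. The threshold can improve the criterion only through $\hat\tau_{n,t}$.

### 5.2 The Selected Threshold

Let $\hat t_n$ minimize the LOO-tCRPS criterion over a finite subset of $[t^{(0)},+\infty]$. We assume that the largest distance from a point of $[t^{(0)},\max f]$ to this subset tends to zero.

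**Corollary 12.** *Under Assumptions 7 and 10, the following holds almost surely. Suppose that $\min f<t^{(0)}<\max f$, that $\gamma=\tau$ on $\{f<t^{(0)}\}$, and that $\liminf\frac1n\sum_i\gamma(x_i)^2\ge\tau^2$. Then*
$$\hat\tau_{n,\hat t_n}\to\tau\qquad\text{and}\qquad\frac1n\sum_{z_i<\hat t_n}\gamma(x_i)^2\to\tau^2 .$$

Cross-validation thus repairs the bias of Section 4. If $f=\tau\xi$, it relaxes a vanishing fraction of the observations. This agrees with the empirical finding of PBV that little relaxation is selected when a stationary model fits.

If the stationary model is right up to a level $t^\star<\max f$ and the function is steeper beyond it, then $\liminf\hat t_n>t^\star$. The selected threshold therefore does not estimate the level at which the model stops being valid. It retains just enough steep observations to make up for the relaxed ones.

## 6. Conclusion

In the range of interest, reGP with a fixed Matérn correlation behaves asymptotically like an ordinary GP with a different variance. A user who fixes the relaxation range should divide by the number of interpolated observations, as in (6). A user who selects the range by LOO-tCRPS is, to first order, tuning the variance, which could be done without solving any quadratic program. This supports methods that keep the ordinary mean, such as that of Pion and Vazquez (2026).

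These results are asymptotic and keep the ranges and the regularity fixed. They do not exclude gains in the mean for small samples, or gains through re-estimated ranges. Propositions 2, 5 and 8 apply to EGO-R, but we have not verified condition (5) for its designs. Thresholds that converge to the minimum of $f$ would require a separate analysis.

## Appendix A. Proofs

Let $V$ be the closure of $\bigcup_nV_n$, with orthogonal projection $\Pi_\infty$. Let $\mathcal S_p$ be the Schatten class of operators with $p$-summable singular values, so that $\mathcal S_2$ is the Hilbert–Schmidt class. For an operator $X$ on $\mathcal H$, define $\mathcal U(X)$ and $\mathcal L(X)$ to be zero on $V^\perp$ and
$$\mathcal U(X)e_i=\Pi_{i-1}Xe_i,\qquad\mathcal L(X)e_i=(I-\Pi_{i-1})Xe_i .$$
Matsaev's theorem on triangular truncation (Gohberg and Krein, 1970, Chapter III) states that
$$\|\mathcal U(X)\|_{\mathcal S_p}\le C_p\|X\|_{\mathcal S_p},\qquad1<p<\infty,$$
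with $C_p$ depending only on $p$. The same then holds for $\mathcal L(X)=X\Pi_\infty-\mathcal U(X)$.

For real $\chi\in C_c^\infty(\mathbb R^d)$, let $M_\chi$ be multiplication by $\chi$ on $\mathcal H$, and let $A_\chi=M_\chi-M_\chi^*$. The reproducing property gives $M_\chi^*r_x=\chi(x)r_x$, so $M_\chi^*V_n\subset V_n$. For any bounded function $\chi$, define $D_\chi$ on $V$ by $D_\chi e_i=\chi(x_i)e_i$.

**Lemma 13.** *(a) The operator $M_\chi$ is bounded, $\|A_\chi g\|\le C\|g\|_{W_2^{\beta-1}}$, and $A_\chi\in\mathcal S_{2d}$.*

*(b) Let $\tilde\chi\in C_c^\infty$ take values in $[0,1]$ and equal $1$ on the $\eta$-neighborhood of $\operatorname{supp}\chi$, where $\eta\le1$. Then $A_\chi(I-M_{\tilde\chi})$ extends to a Hilbert–Schmidt operator from $L^2$ to $\mathcal H$.*

*For $\chi$ supported in a fixed ball, all these norms are at most $C\eta^{-q}\|\chi\|_{C^q}$, for some $q$ depending only on $\nu$ and $d$.*

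**Proof.** Identify $g$ isometrically with $w^{1/2}\hat g$, and write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Up to a constant, $M_\chi$ and $A_\chi$ have integral kernels
$$\hat\chi(\omega-\omega')\sqrt{\frac{w(\omega)}{w(\omega')}}\qquad\text{and}\qquad\hat\chi(\omega-\omega')\frac{w(\omega)-w(\omega')}{\sqrt{w(\omega)w(\omega')}}.$$
Use the mean value theorem and Peetre's inequality $\langle\omega\rangle\le\sqrt2\langle\omega'\rangle\langle\omega-\omega'\rangle$. For every $N$, the two kernels are bounded by $C_N\langle\omega-\omega'\rangle^{-N}$ and $C_N\langle\omega-\omega'\rangle^{-N}\langle\omega'\rangle^{-1}$, where $C_N$ is controlled by finitely many derivatives of $\chi$. Young's inequality gives the first two claims.

By Peetre's inequality again, the kernel of $A_\chi^d$ is bounded by $C'_N\langle\omega-\omega'\rangle^{-N}\langle\omega'\rangle^{-d}$, which is square integrable for large $N$. Since $A_\chi$ is skew-adjoint, $\|A_\chi\|_{\mathcal S_{2d}}^{d}=\|A_\chi^d\|_{\mathcal S_2}<\infty$.

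For (b), let $W$ be the Fourier multiplier with symbol $w$. Then $M_\chi^*=W^{-1}\chi W$, so
$$A_\chi(I-M_{\tilde\chi})=-W^{-1}\chi W(1-\tilde\chi).$$
The operator $W$ is convolution with a tempered distribution $k$. For large $m$ we have $\Delta^mw\in L^2$, hence $|x|^{2m}k\in L^2$. The kernel $\chi(x)k(x-y)(1-\tilde\chi(y))$ therefore has norm at most $C\eta^{-2m}\|\chi\|_{L^2}$ in $L^2(\mathbb R^{2d})$. Finally, $W^{-1}:L^2\to\mathcal H$ is bounded. ∎

**Lemma 14.** *For every design, the operator $B_\chi=\Pi_\infty M_\chi-D_\chi$ is compact on $V$.*

**Proof.** Since $M_\chi^*r_x=\chi(x)r_x$, the vector $M_\chi^*e_i-\chi(x_i)e_i$ lies in $V_{i-1}$. It therefore equals $\Pi_{i-1}M_\chi^*e_i$. The function $\chi e_i$ vanishes at $x_1,\dots,x_{i-1}$, so this vector is also $-\Pi_{i-1}A_\chi e_i$. Thus $M_\chi^*-D_\chi=-\mathcal U(A_\chi)$ on $V$. This operator is in $\mathcal S_{2d}$ by Matsaev's theorem, and $B_\chi$ is its adjoint on $V$. ∎

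**Lemma 15.** *For every $\delta>0$ and every design, there is a sequence $(a_n)$ with $\sum_na_n^2\le C_\delta$ such that*
$$|u(x_{n+1})|\le a_n\,\sigma_n(x_{n+1})\,\|u\|_{L^2}$$
*whenever $u\in V_n$ vanishes at all $x_i$, $i\le n$, with $|x_i-x_{n+1}|<\delta$. The constant $C_\delta$ does not depend on the design.*

**Proof.** Cover $\mathbb X$ by finitely many open balls of radius $\delta/3$. It suffices to treat the steps at which $x_{n+1}$ lies in one of them, say $B(y,\delta/3)$.

Put $\delta_j=(2-2^{1-j})\delta/3$ for $j\ge1$. Choose smooth $\chi_j$ with values in $[0,1]$, equal to $1$ on $B(y,\delta_j)$, supported in $B(y,(\delta_j+\delta_{j+1})/2)$, and with $\|\chi_j\|_{C^q}\le C2^{jq}$. Write $A_j=A_{\chi_j}$ and $S_j=A_j(I-M_{\chi_{j+1}})$. The corresponding norms in Lemma 13 grow at most geometrically in $j$.

The function $\chi_ju$ vanishes at $x_1,\dots,x_n$, whereas $M_{\chi_j}^*u\in V_n$. Hence
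$$\chi_ju=(I-\Pi_n)A_ju=(I-\Pi_n)\big(A_j(\chi_{j+1}u)+S_ju\big).\tag{7}$$

*Step 1: an interior estimate.* This is an inequality of Caccioppoli type; see Bebendorf and Hackbusch (2003) for a related use of nested domains. Normalize $\|u\|_{L^2}=1$, and put $y_j=\max(1,\|\chi_ju\|)$. With $\theta=\max(0,1-1/\beta)<1$, we have
$$\|g\|_{W_2^{\beta-1}}\le C\|g\|^\theta\|g\|_{L^2}^{1-\theta}.$$
Thus (7) gives $y_j\le\Gamma^jy_{j+1}^\theta$, with $\Gamma>1$ independent of $u$ and of the design. Moreover $\log y_j=O(j)$ for fixed $u$, so $\theta^j\log y_j\to0$. Iterating yields
$$\log y_{d+1}\le\log\Gamma\,\sum_{l\ge0}(d+1+l)\theta^l .$$
In other words, $\|\chi_{d+1}u\|\le C\|u\|_{L^2}$.

*Step 2: repeated truncation.* Set $X_0=I$ and $X_j=\mathcal L(A_j^*X_{j-1})$ for $1\le j\le d$. By Hölder's inequality for Schatten classes and Matsaev's theorem, $X_j\in\mathcal S_{2d/j}$, with a bound independent of the design.

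Write $e=e_{n+1}$. The vectors $X_je$ and $\chi_ju$ all lie in $V_n^\perp$, so (7) gives
$$\langle\chi_ju,X_{j-1}e\rangle=\langle\chi_{j+1}u,X_je\rangle+\langle u,S_j^*X_{j-1}e\rangle_{L^2}.$$
Summing over $j$ and using (1), we get
$$\frac{u(x_{n+1})}{\sigma_n(x_{n+1})}=\langle\chi_1u,e\rangle=\langle\chi_{d+1}u,X_de\rangle+\sum_{j=1}^d\langle u,S_j^*X_{j-1}e\rangle_{L^2}.$$
By Step 1 we may take
$$a_n=C\|X_de_{n+1}\|+\sum_{j=1}^d\|S_j^*X_{j-1}e_{n+1}\|_{L^2}.$$
The operators here do not depend on $n$, and their Hilbert–Schmidt norms are bounded independently of the design. Since $(e_n)$ is orthonormal, $\sum_na_n^2\le C_\delta$. ∎

**Proof of Proposition 2, Corollary 3 and Remark 4.** For the proposition, apply Lemma 15 to $u=s_{R,n}-s_n$.

For the corollary, note that $\|s_{R,n}\|$ is nondecreasing. For $n\ge n_0$ we thus have
$$\|s_{R,n}-s_n\|_{L^2}\le C\|s_{R,n}\|=C\sqrt n\,\hat\tau_{n,R}.$$
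Hence $\mathrm{KL}_n\le Cna_n^2$, and $\sum_{n\le N}na_n^2=o(N)$ by Kronecker's lemma.

For the remark, let $\Pi'$ be the projection onto the span of the $r_{x_i}$ with $i\le n$ and $|x_i-x_{n+1}|<\delta$. Apply Lemma 15 to $u=(\Pi_n-\Pi')r_{x_{n+1}}$. Since
$$u(x_{n+1})=\|u\|^2=\sigma_{n,\delta}^2(x_{n+1})-\sigma_n^2(x_{n+1}),$$
we obtain $\|u\|\le Ca_n\sigma_n(x_{n+1})$. ∎

**Proof of Proposition 5.** Choose finitely many nonnegative $\varphi_l\in C_c^\infty$ with sum $1$ on $\mathbb X$, such that $f(\mathbb X\cap\operatorname{supp}\varphi_l)$ lies in a closed interval $I_l$ of length at most $\delta$. Fix $y_l\in I_l$. Given $R$, put
$$\chi^-=\sum_{I_l\cap R=\emptyset}\varphi_l,\qquad\chi^+=\sum_{I_l\not\subset R}\varphi_l .$$
On $\mathbb X$ we have $0\le\chi^-\le\mathbf 1_{f\notin R}\le\chi^+\le1$, and $\chi^-=\chi^+$ wherever $\operatorname{dist}(f,\partial R)>\delta$. Only finitely many sets of indices $l$ occur as $R$ varies, so the estimates below are uniform in $R$.

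*Upper bound.* The function
$$g=\chi^+s_n+\sum_{I_l\subset R}y_l\varphi_l$$
is feasible. Indeed, $g(x_i)=z_i$ if $z_i\notin R$. If $z_i\in R_j$, then $g(x_i)$ is a convex combination of $z_i$ and of values $y_l$ with $z_i\in I_l\subset R$, all of which lie in $R_j$. Hence $\Pi_ng$ is feasible too, and
$$\|s_{R,n}\|\le\|D_{\chi^+}s_n\|+\|B_{\chi^+}s_n\|+O(1).$$
Each Newton coefficient of $s_n/\|s_n\|$ tends to zero, so this sequence tends weakly to zero. Lemma 14 gives $\|B_{\chi^+}s_n\|=o(\|s_n\|)$.

*Lower bound.* Let $u=s_n-s_{R,n}$, so that $\|u\|\le2\|s_n\|$. Since $\chi^-u$ vanishes at $x_1,\dots,x_n$, we have $D_{\chi^-}u=-\Pi_nB_{\chi^-}u$.

Choose $m_n\to\infty$ so slowly that $\|s_{m_n}\|=o(\|s_n\|)$, and set $Q_n=I-\Pi_{m_n}$. By compactness, $\|Q_nB_{\chi^-}\|\to0$. Since $Q_n$ commutes with $\Pi_n$ and $D_{\chi^-}$,
$$\|Q_nD_{\chi^-}s_{R,n}-D_{\chi^-}s_n\|=o(\|s_n\|).\tag{8}$$
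The operator $Q_nD_{\chi^-}$ is a contraction. Combining the two bounds gives
$$\sum_i\chi^-(x_i)^2c_i^2-o(\|s_n\|^2)\le\|s_{R,n}\|^2\le\sum_i\chi^+(x_i)^2c_i^2+o(\|s_n\|^2),\tag{9}$$
which implies (3).

*Approximation in norm.* Let $P$ be the projection onto the span of the $e_i$ with $m_n<i\le n$ and $\chi^-(x_i)=1$. By (8), $\|Ps_{R,n}-Ps_n\|=o(\|s_n\|)$. By (9),
$$\|(I-P)s_{R,n}\|^2=\|s_{R,n}\|^2-\|Ps_{R,n}\|^2\le b_n(R,\delta)+o(\|s_n\|^2).$$
The same bound holds for $\|\sum_{z_i\notin R}c_ie_i-Ps_n\|^2$. The triangle inequality gives (4). ∎

We now work under Assumption 7. Let $\mu_n=\sum_{i\le n}\varepsilon_ie_i$ be the interpolant of $\xi$. Under a sequential design, the conditional law of $\xi$ is given by the usual kriging formulas, and the martingale $(\mu_n)$ converges almost surely, uniformly on compact sets (Bect et al., 2019, Section 2). In particular, each $\varepsilon_i$ is standard normal and independent of the past, including $x_i$. Almost surely, therefore, $\|\mu_n\|^2/n\to1$ and $\mu_n/\sqrt n\to0$ weakly. Below, $\mathsf E_Y$ denotes expectation over an independent standard normal variable $Y$.

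**Lemma 16.** *Almost surely, for every $\eta>0$ there is a $\chi\in C_c^\infty$ such that*
$$\sup_{i\ge1}|\chi(x_i)-\gamma(x_i)|\le\eta,\qquad\limsup_n n^{-1/2}\|s_n-\Pi_n(\chi\mu_n)\|\le\eta .$$
*Consequently, $\sum_i(c_i-\gamma(x_i)\varepsilon_i)^2=o(n)$.*

**Proof.** We use the Moser estimates in $W_2^\beta$ (Taylor, 2011, Chapter 13, Section 10):
$$\|gh\|\le C\big(\|g\|_\infty\|h\|+\|h\|_\infty\|g\|\big),\qquad\|F(g_1,\dots,g_m)\|\le C\Big(1+\sum_j\|g_j\|\Big).$$
In the second estimate, $F$ is smooth, $F(0)=0$, and $C$ depends on $F$ and on a bound for the $\|g_j\|_\infty$.

Fix $\varphi\in C_c^\infty$ equal to $1$ on $\mathbb X$. Among the $g_j$, we may include test functions that equal the coordinates on $\operatorname{supp}\varphi$. This gives $\|\varphi F(\cdot,g,h)\|\le C(1+\|g\|+\|h\|)$ for every smooth $F$ on $\mathbb R^d\times\mathbb R^2$.

Let $g_n=\varphi\mu_n$. Then $\|g_n\|=O(\sqrt n)$, and $\eta_l=\sup_{n\ge l}\|g_n-g_l\|_\infty$ tends to zero. The function $h_n=\varphi\Psi(\cdot,g_n)\in\mathcal H$ agrees with $f$ at $x_1,\dots,x_n$, so $s_n=\Pi_nh_n$. For $n\ge l$, Taylor's formula gives
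$$h_n=h_l+\gamma_l\,(g_n-g_l)+\varphi\,G(\cdot,g_l,g_n)\,(g_n-g_l)^2,$$
where $G$ is smooth and $\gamma_l=\varphi\,\partial_2\Psi(\cdot,g_l)\in\mathcal H$. By the Moser estimates, the last term has norm at most $C\eta_l(1+\|g_l\|+\|g_n\|)$, with $C$ independent of $l$ and $n$. Therefore
$$\limsup_nn^{-1/2}\|h_n-\gamma_l\varphi\mu_n\|\le C\eta_l .$$
Also $|\gamma_l(x_i)-\gamma(x_i)|\le C\eta_l$ for all $i$, because $g_n(x_i)=\xi(x_i)$ for $n\ge i$. Take $l$ large, and then $\chi\in C_c^\infty$ close to $\gamma_l\varphi$ in $\mathcal H$. Since $\mathcal H$ is an algebra embedded in $L^\infty$, this proves the first assertion.

By Lemma 14, $\|\Pi_n(\chi\mu_n)-D_\chi\mu_n\|=o(\sqrt n)$. Hence $\limsup n^{-1/2}\|s_n-D_\gamma\mu_n\|\le2\eta$ for every $\eta>0$, which is the second assertion. ∎

**Lemma 17.** *Almost surely, all level sets of $f$ are Lebesgue-null, and*
$$\frac1n\sum_i\big(\phi(x_i,\varepsilon_i)-\mathsf E_Y\phi(x_i,Y)\big)\to0$$
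*simultaneously for all continuous $\phi$ on $\mathbb X\times\mathbb R$ with $\sup|\phi(x,y)|/(1+y^2)<\infty$.*

**Proof.** For $x\ne x'$, the pair $(\xi(x),\xi(x'))$ is nondegenerate and $\Psi(x,\cdot)$ is injective, so $\mathsf P(f(x)=f(x'))=0$. By Fubini's theorem, $\{(x,x'):f(x)=f(x')\}$ is almost surely null. This gives the first claim.

For a fixed compactly supported $\phi$, the second claim is the strong law for bounded martingale differences. A countable dense family extends it to all such $\phi$ at once. The general case follows by truncation, using the strong law for $(1+\varepsilon_i^2)\mathbf 1_{|\varepsilon_i|>m}$, $m\in\mathbb N$. ∎

Since the null set does not depend on $\phi$, the function $\phi$ may depend on the sample path.

**Proof of Proposition 8.** By Lemmas 16 and 17, for every continuous $\chi$,
$$\frac1n\sum_i\chi(x_i)^2c_i^2=\frac1n\sum_i\chi(x_i)^2\gamma(x_i)^2+o(1).$$
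In particular, $\|s_n\|^2$ has exact order $n$. Substitute this identity in (9). ∎

**Proof of Proposition 9.** Proposition 8 and (5) give $\hat\tau_{n,t_n}^2=\tau^2p_n+o(1)$. Thus $\sqrt{p_n}/\hat\tau_{n,t_n}\to1/\tau$, and we discard the finitely many steps at which $\hat\tau_{n,t_n}=0$.

Fix $\delta>0$. By uniform continuity of $f$, there is a $\delta'>0$ such that every large step $n$ with $z_{n+1}\le t-\delta$ is $\delta'$-interior for $[t_n,+\infty)$. At such a step, Proposition 2 gives
$$\big(\hat\tau_{n,t_n}\zeta_{n+1}-c_{n+1}\big)^2\le Ca_n^2\|s_n\|^2\le C'na_n^2 .$$
Kronecker's lemma and Lemma 16 then yield
$$\sum_{z_i\le t-\delta}\big(\sqrt{p_{i-1}}\,\zeta_i-\varepsilon_i\big)^2=o(n).$$
Let $\phi$ be bounded and Lipschitz, and let $\chi$ be continuous with $\mathbf 1_{f\le t-2\delta}\le\chi\le\mathbf 1_{f\le t-\delta}$. By the Cauchy–Schwarz inequality and Lemma 17,
$$\frac1n\sum_i\chi(x_i)\Big(\phi\big(\sqrt{p_{i-1}}\,\zeta_i\big)-\mathsf E_Y\phi(Y)\Big)\to0 .$$
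Letting $\delta\to0$ and using (5), we may replace $\chi(x_i)$ by $\mathbf 1_{z_i<t}$. The fraction of indices with $z_i<t$ is $p_n+o(1)$, which stays away from zero. This proves the first convergence, and the second follows from it. ∎

**Proof of Proposition 11.** Write $\ell_n=n^{-\nu/d}$, and let $K_n$ be the correlation matrix of the design.

*Step 1: consequences of quasi-uniformity.* The smallest eigenvalue of $K_n$ is at least $c\ell_n^2$ (Wendland, 2005, Theorem 12.3). The power function is at most a constant times the fill distance to the power $\nu$ (PBV, Section 3.3.1). For large $n$, removing one point multiplies the fill distance by at most $4$, since $\mathbb X$ is connected. As $\sigma_{n,i}^2=1/(K_n^{-1})_{ii}$, we obtain $c\ell_n\le\sigma_{n,i}\le C\ell_n$.

By separation, the upper limit of the fraction of design points in a compact set is at most a constant times its volume. The level sets of $f$ are null, so
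$$\alpha_n(\delta)=\sup_{u\in\mathbb R}\frac1n\#\{i:|z_i-u|\le2\delta\}\quad\text{satisfies}\quad\lim_{\delta\to0}\limsup_n\alpha_n(\delta)=0.\tag{10}$$
By the bound on the fill distance, every nonempty relatively open subset of $\mathbb X$ eventually contains a fraction of the points bounded away from zero.

*Step 2: localization of the LOO residuals.* Define $\Lambda_n:\mathcal H\to\mathbb R^n$ by
$$(\Lambda_ng)_i=\sigma_{n,i}\sum_{j\le n}(K_n^{-1})_{ij}\,g(x_j).$$
These are the standardized LOO residuals of $g$ (Dubrule, 1983). By Step 1, $|\Lambda_ng|\le C\|\Pi_ng\|$. Moreover, $|\Lambda_nr_{x_j}|=\sigma_{n,j}\to0$ for fixed $j$, and $\Lambda_n$ vanishes on $V^\perp$. Hence $|\Lambda_ng|\to0$ for every $g\in\mathcal H$. Since $A_\chi$ is compact, $\|\Lambda_nA_\chi\|\to0$.

For $u\in V_n$ we have $\Lambda_nM_\chi^*u=\operatorname{diag}(\chi(x_i))\Lambda_nu$. Therefore, uniformly in $u\in V_n$,
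$$\big|\Lambda_n(\chi u)-\operatorname{diag}(\chi(x_i))\Lambda_nu\big|=o(1)\,\|u\|.\tag{11}$$

Fix $0<\delta<t^{(1)}-t^{(0)}$. Choose $\chi\in C_c^\infty$ with $\mathbf 1_{f\le t^{(0)}-2\delta}\le\chi\le\mathbf 1_{f<t^{(0)}-\delta}$ on $\mathbb X$. Put $y^t=\Lambda_ns_{t,n}$ and $v=\Lambda_n\mu_n$. Both have norm $O(\sqrt n)$, uniformly in $t$.

Lemma 16 and (11) give $|\Lambda_ns_n-\operatorname{diag}(\gamma(x_i))v|=o(\sqrt n)$. For $t\ge t^{(0)}$, the function $\chi\,(s_n-s_{t,n})$ vanishes at $x_1,\dots,x_n$. A second use of (11) thus gives
$$\sup_{t\ge t^{(0)}}\sum_i\chi(x_i)^2\big(y_i^t-\gamma(x_i)v_i\big)^2=o(n).\tag{12}$$

*Step 3: removing the truncation.* Let $z_i^\star=s_{t,n}(x_i)$. Then $F_i$ is the distribution function of $z_i^\star+\sigma_{n,i}(\lambda Y-y_i^t)$. Since $t\ge t^{(0)}$, replacing $z_i$ by $z_i^\star$ does not change $J_n$. The corresponding integral over the whole real line equals $\sigma_{n,i}\,\psi(\lambda,y_i^t)$, where
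$$\psi(\lambda,y)=\mathsf E_Y|\lambda Y-y|-\lambda/\sqrt\pi$$
(Gneiting and Raftery, 2007). The function $\psi$ is Lipschitz, satisfies $0\le\psi\le\lambda+|y|$, and has $\mathsf E_Y\psi(\lambda,\gamma Y)=\kappa(\lambda,\gamma)$.

By Chebyshev's inequality, the region $|u-z_i^\star|\ge\delta$ contributes at most $2\sigma_{n,i}^2(\lambda^2+(y_i^t)^2)/\delta$ to this integral. The average of these contributions is $O(\ell_n^2)$. Define
$$I_n=\frac1n\sum_i\chi(x_i)\,\sigma_{n,i}\,\psi(\lambda,y_i^t).$$
All terms of $J_n$ are nonnegative, so $J_n(t,\lambda)\ge I_n-O(\ell_n^2)$ for every $t\ge t^{(0)}$.

If $t\ge t^{(1)}$, then $z_i\ge t^{(0)}+\delta$ implies $z_i^\star\ge t^{(0)}+\delta$, so these indices contribute $O(\ell_n^2)$ to $J_n$. Applying the Cauchy–Schwarz inequality to the indices with $|z_i-t^{(0)}|\le2\delta$, we obtain
$$J_n(t,\lambda)\le I_n+O(\ell_n^2)+C\ell_n\sqrt{\alpha_n(\delta)},$$
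with $C$ independent of $\delta$.

*Step 4: a law of large numbers.* By (12), replacing $y_i^t$ by $\gamma(x_i)v_i$ changes $I_n$ by $o(\ell_n)$. Each $v_i$ is standard normal. For deterministic continuous $\chi_0,\gamma_0$ and fixed $\lambda$, the quantity
$$\frac1{n\ell_n}\sum_i\chi_0(x_i)\,\sigma_{n,i}\Big(\psi\big(\lambda,\gamma_0(x_i)v_i\big)-\kappa\big(\lambda,\gamma_0(x_i)\big)\Big)$$
is a centered, $O(n^{-1/2})$-Lipschitz function of $(\varepsilon_1,\dots,\varepsilon_n)$. It tends to zero almost surely, by Gaussian concentration and the Borel–Cantelli lemma.

Since $\frac1n\sum_i|v_i|$ is bounded, this quantity is also locally Lipschitz in $(\chi_0,\gamma_0,\lambda)$, uniformly in $n$. By separability, the convergence holds for all $\chi_0,\gamma_0$ at once, uniformly for bounded $\lambda$. Taking $(\chi_0,\gamma_0)=(\chi,\gamma)$ gives
$$|I_n-\bar J_n(\lambda)|\le C\ell_n\alpha_n(\delta)+o(\ell_n).$$
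Combine this with Step 3, let $\delta\to0$, and use (10). ∎

**Proof of Corollary 12.** Let $G_n(t)=\frac1n\sum_{z_i<t}\gamma(x_i)^2$. By (10), these functions are asymptotically equicontinuous. By Proposition 8, $\sup_t|\hat\tau_{n,t}^2-G_n(t)|\to0$.

A positive fraction of the points lies in $\{f>t^{(0)}\}$, so $\limsup G_n(t^{(0)})<\tau^2$. On the other hand, $\liminf G_n(\max f)\ge\tau^2$. There are therefore candidate thresholds $t_n'$, eventually bounded away from $t^{(0)}$, such that $\hat\tau_{n,t_n'}\to\tau$.

Here $\bar J_n(\lambda)=w_n\kappa(\lambda,\tau)$, with $w_n$ of exact order $\ell_n$. The estimates $\hat\tau_{n,t}$ are uniformly bounded. Comparing the criterion at $\hat t_n$ and at $t_n'$ through Proposition 11 gives
$$\kappa(\hat\tau_{n,\hat t_n},\tau)\le\kappa(\tau,\tau)+o(1).$$
The continuous function $\kappa(\cdot,\tau)$ has its unique minimum at $\tau$. Hence $\hat\tau_{n,\hat t_n}\to\tau$, and then $G_n(\hat t_n)\to\tau^2$. ∎

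## References

E. B. Anderes and M. L. Stein. Local likelihood estimation for nonstationary random fields. *Journal of Multivariate Analysis*, 102, 2011.

F. Bachoc, A. Lagnoux, and A. F. López-Lopera. Maximum likelihood estimation for Gaussian processes under inequality constraints. *Electronic Journal of Statistics*, 13, 2019.

M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numerische Mathematik*, 95, 2003.

J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25, 2019.

O. Dubrule. Cross validation of kriging in a unique neighborhood. *Mathematical Geology*, 15, 1983.

T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102, 2007.

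I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society, 1970.

T. Karvonen, G. Wynne, F. Tronarp, C. J. Oates, and S. Särkkä. Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA Journal on Uncertainty Quantification*, 8, 2020.

R. J. A. Little and D. B. Rubin. On jointly estimating parameters and missing data by maximizing the complete-data likelihood. *The American Statistician*, 37, 1983.

S. Müller and R. Schaback. A Newton basis for kernel spaces. *Journal of Approximation Theory*, 161, 2009.

M. Naslidnyk, M. Kanagawa, T. Karvonen, and M. Mahsereci. Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior: leave-one-out cross validation and maximum likelihood. arXiv:2307.07466, 2023.

S. J. Petit, J. Bect, and E. Vazquez. Relaxed Gaussian process interpolation: a goal-oriented approach to Bayesian optimization. *Journal of Machine Learning Research*, 26, 2025. arXiv:2206.03034.

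A. Pion and E. Vazquez. Goal-oriented lower-tail calibration of Gaussian processes for Bayesian optimization. arXiv:2605.20145, 2026.

F. Schäfer, T. J. Sullivan, and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Modeling and Simulation*, 19, 2021.

M. L. Stein. The screening effect in kriging. *The Annals of Statistics*, 30, 2002.

M. L. Stein. When does the screening effect hold? *The Annals of Statistics*, 39, 2011.

M. E. Taylor. *Partial Differential Equations III: Nonlinear Equations*. Springer, second edition, 2011.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
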